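\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\hil}{\mathcal{H}}
\newcommand{\rms}{\overline{\Gamma}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\DeclareMathOperator{\tr}{tr}

\title{Almost all quantum states have bounded entropy rates\\ for any size of the environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A joint state of a system $S$ and an environment $E$ is \emph{pretty lazy} if no coupling of unit strength can change the entropy of $S$ quickly. Hutter and Wehner showed that almost all states, under any unitarily invariant measure, are pretty lazy when the dimensions satisfy $d_E\gg d_S^3$. Here we treat all finite dimensions. For every unitarily invariant measure, the largest entropy rate has root mean square at most $2\min\{1,\sqrt{d_S/d_E}\}$. It is thus bounded by a constant even if the environment is much smaller than the system. We also prove a tail bound that is optimal up to constants for this class of measures, for rates up to a small multiple of $\ln\min\{d_S,d_E\}$. For states with a prescribed spectrum and Haar-random eigenvectors, we determine the root mean square rate up to constants when $d_S\le d_E$. In all dimensions, we give a necessary and sufficient condition on the spectrum for the rate to vanish in probability.
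\end{abstract}

How quickly a system $S$ decoheres in contact with an environment $E$ can be measured by the time derivative of its entropy $\ent(S)=-\tr(\rho_S\ln\rho_S)$. Only the interacting part $H_{\rm int}$ of the joint Hamiltonian enters this \emph{entropy rate}. In the joint state $\rho=\rho_{SE}$ one has~\cite{lazy,bravyi}
\begin{equation}
\frac{d\ent(S)}{dt}=-i\tr\big(H_{\rm int}[\ln\rho_S\otimes\id_E,\rho]\big),
\end{equation}
with the logarithm taken on the support of $\rho_S$. The largest rate produced by a coupling with $\|H_{\rm int}\|_\infty\le1$ is therefore
\begin{equation}
\Gamma=\big\|[\ln\rho_S\otimes\id_E,\rho]\big\|_1 .
\end{equation}

Both extremes of $\Gamma$ are well understood. Its maximum is of order $\ln d$, where $d=\min\{d_S,d_E\}$~\cite{bravyi,vmv}, and it was recently shown that $\Gamma\le2\ln d+1$~\cite{stott}. The states with $\Gamma=0$ are called \emph{lazy}, and they form a set of measure zero~\cite{lazy,ferraro}.

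Where between these extremes does a typical state lie? Hutter and Wehner~\cite{hw} proved that, for a large environment and any unitarily invariant measure on the joint states,
\begin{equation}\label{eq:hw}
\Pr[\Gamma\ge\eps]\le\delta,\qquad \eps=O\Big(\sqrt{d_S^3/d_E}\Big),\qquad \delta=2e^{-d_S^2/16}.
\end{equation}
Their proof also allows $\eps=O(d_S^{3/2}d_E^{-1/3})$ with $\delta=2e^{-d_Sd_E^{1/3}/16}$. Most states are thus ``pretty lazy'' once $d_E\gg d_S^3$.

More can be extracted from other work. For pure states, Bravyi~\cite{bravyi} found that
\begin{equation}\label{eq:var}
\Gamma^2=4\big(\tr\rho_S\ln^2\rho_S-\ent(S)^2\big).
\end{equation}
The variance on the right is called the capacity of entanglement. Its Haar average was studied in~\cite{deboer,okuyama} and computed exactly by Wei~\cite{wei}. For mixed states the same variance bounds $\Gamma^2$ from above, by purification (see also~\cite{gp}). Together with Lubkin's formula for the average purity~\cite{lubkin}, this already gives a typical rate $O(\sqrt{d_S/d_E})$. For mixed states, however, the variance gives no lower bound, and it fails as an upper bound when the environment is small. For an equal mixture of a random pure state and the fully mixed state, it grows like $\ln^2(d_S/d_E)$. This leaves open whether typical mixed states can have large rates, and for which spectra they have small ones.

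\section*{Result}

We first show that typical rates are bounded by a universal constant, whatever the dimensions and the measure. Throughout, $2\le d_S,d_E<\infty$. The letters $c,C$ denote positive universal constants that may change from one occurrence to the next, and $f\asymp g$ means $cg\le f\le Cg$. Put
\begin{equation}
\eps_0=\min\Big\{1,\sqrt{d_S/d_E}\Big\},\qquad \Lambda(\eps)=\frac{d_Sd_E\,\eps^2}{\ln^2(2+d\eps^2)} .
\end{equation}

\begin{theorem}\label{thm:all}
For every unitarily invariant probability measure on the states of $\hil_S\otimes\hil_E$,
\begin{gather}
\E\,\Gamma^2\le4\eps_0^2,\label{eq:mean}\\
\Pr[\Gamma\ge\eps]\le e^{-c\Lambda(\eps)}\qquad\text{for all }\eps\ge C\eps_0.\label{eq:tail}
\end{gather}
These bounds are optimal in the following sense. The constant $4$ cannot be replaced by a smaller universal constant. For all $d_S,d_E$, some unitarily invariant measure has $\Pr[\Gamma\ge c\eps_0]\ge c$. Haar-random pure states have $\Pr[\Gamma\ge\eps]\ge e^{-C\Lambda(\eps)}$ whenever $C\eps_0\le\eps\le c\ln d$.
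\end{theorem}

For $d_E\ge d_S^3$, the bound~\eqref{eq:tail} gives $\delta=e^{-cd_S^2}$ at a value of $\eps$ that is smaller than in~\eqref{eq:hw} by a factor of order $d_S$. For $d_E<d_S$, it replaces the worst-case order $\ln d$ by a constant, for mixed states of every spectrum.

Our second result describes each spectrum separately. Let $N=d_Sd_E$, fix the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $\rho$, and draw its eigenbasis from the Haar measure. Write $\rms=(\E\,\Gamma^2)^{1/2}$. Let $\mu_j$ be the mean of $\lambda_{j+1},\dots,\lambda_N$, and define
\begin{equation}\label{eq:theta}
w_j^2=\sum_{i>j}(\lambda_i-\mu_j)^2,\qquad
\Theta=\min_{0\le j<N}\Big\{\frac{d_E}{d_S}\,j+\frac{d_S}{d_E}\,w_j^2\Big\}.
\end{equation}
So $\Theta$ is small if the spectrum becomes sufficiently flat after removing far fewer than $d_S/d_E$ eigenvalues.

\begin{theorem}\label{thm:spec}
Let $\rho$ have a fixed spectrum and a Haar-random eigenbasis. If $d_S\le d_E$, then
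\begin{equation}\label{eq:order}
\rms\asymp\sqrt{\frac{d_S}{d_E}}\;\Big\|\rho-\frac{\id}{N}\Big\|_1\,\Big\|\rho-\frac{\id}{N}\Big\|_2 .
\end{equation}
For arbitrary $d_S,d_E$ we have $\Theta\le1$ and
\begin{equation}\label{eq:crit}
c\,\Theta^2\le\rms\le C\sqrt\Theta\,\ln(e/\Theta),
\end{equation}
where the right side is $0$ if $\Theta=0$. Along any sequence of dimensions and spectra, $\Gamma\to0$ in probability if and only if $\Theta\to0$.
\end{theorem}

As an example, let $\rho$ be fully mixed on a random subspace of dimension $r\le N/2$. Then $w_r=0$ and $w_0^2\le1/r$, while $w_j^2=\frac{(r-j)(N-r)}{(N-j)r^2}\ge\frac1{4r}$ for $j\le r/2$. Hence
\begin{equation}\label{eq:flat}
\Theta\asymp\min\Big\{\frac{rd_E}{d_S},\frac{d_S}{rd_E}\Big\}.
\end{equation}
Such states are pretty lazy exactly when $rd_E$ is either much larger or much smaller than $d_S$.

\section*{Proof}

The proof has two parts. For the upper bounds, we compare $\ln\rho_S$ with an operator that commutes with $\rho$. In~\cite{hw} this operator is a multiple of the identity, which requires $\rho_S$ to be nearly fully mixed. We let it take a different value on each eigenvector of $\rho$. For the lower bounds, we project out the part of $\hil_S$ occupied by the leading eigenvectors and test the commutator on what remains.

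We abbreviate $m=d_S$, $n=d_E$ and $k=m/n$, so that $k\le N/4$. We write $X_S=\tr_EX$, omit factors $\otimes\id_E$, and set $L=\ln\rho_S$ and $\rho_0=\rho-\id/N$. Every unitarily invariant measure is a mixture of measures with fixed spectrum. We may therefore take $\rho=\sum_i\lambda_i\psi_i$, where $\psi_i=\proj{\psi_i}$ and the $\ket{\psi_i}$ are the columns of a Haar unitary $U$. The following estimates are proved in the appendix.

\begin{lemma}\label{lem:haar}
Let $X=\sum_ix_i\psi_i$ with fixed real $x_i$.
\begin{enumerate}
\item[(i)] $\E\tr(\psi_{i,S}\rho_S)\le\lambda_i/n+1/m$. If $\tr X=0$, then $\E\|X_S\|_2^2\le\|X\|_2^2/n$.
\item[(ii)] The quantity $(\E\|X_S\|_\infty^4)^{1/4}$ is at most $C(\|X\|_2/\sqrt N+\|X\|_\infty/n)$ if $\tr X=0$, and at most $C(\tr X/m+\|X\|_\infty/n)$ if $X\ge0$.
\item[(iii)] If $\tr X=0$ and $i\ne l$, then $\E|\bra{\psi_i}X_S\ket{\psi_l}|^2\ge\|X\|_2^2/(7N^2)$.
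\end{enumerate}
\end{lemma}

\head{Bounded rates in all dimensions:}
Write $\rho_S=\sum_xp_x\proj x$ with $p_1\ge\dots\ge p_m$. The next lemma holds for every state. It pairs the eigenvectors of two operators in the manner of Nussbaum and Szko\l a~\cite{ns}.

\begin{lemma}\label{lem:ref}
Let $A=\sum_i\alpha_i\psi_i$ with $0\le\alpha_i\le\lambda_i$. Discard the indices with $\alpha_i=0$, and choose a number $M_i>0$ for each of the others. Give the pair $(i,x)$ the weight $\alpha_i\bra x\psi_{i,S}\ket x$, let $\langle\cdot\rangle$ denote the weighted sum, and put $Z=\ln(p_x/M_i)$. Then
\begin{equation}\label{eq:ref}
\|[L,A]\|_1^2\le4(\tr A)\langle Z^2\rangle\le4(\tr A)\big(\langle e^Z\rangle+\langle e^{-Z}\rangle-2\tr A\big).
\end{equation}
Moreover, there are numbers $0\le t_i\le d$ with $\sum_it_i\le m$ such that
\begin{equation}\label{eq:exp}
\langle e^Z\rangle=\sum_i\frac{\alpha_i}{M_i}\tr(\psi_{i,S}\rho_S),\qquad\langle e^{-Z}\rangle=\sum_iM_it_i .
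\end{equation}
\end{lemma}

\begin{proof}
The total weight is $\tr A$, and pairs with $p_x=0$ have weight zero because $A_S\le\rho_S$. The operator $D=L-\sum_i(\ln M_i)\psi_i$ satisfies $[L,A]=[D,A]$. By the Cauchy--Schwarz inequality,
\[
\|[L,A]\|_1\le2\|DA\|_1\le2\|DA^{1/2}\|_2\|A^{1/2}\|_2,\qquad
\|DA^{1/2}\|_2^2=\sum_i\alpha_i\big\|(L-\ln M_i)\ket{\psi_i}\big\|^2=\langle Z^2\rangle .
\]
With $z^2\le e^z+e^{-z}-2$ this proves~\eqref{eq:ref}. Summing over $x$ gives~\eqref{eq:exp}, where $t_i$ is the trace of $\alpha_i\rho_S^{-1/2}\psi_{i,S}\rho_S^{-1/2}$. These operators are positive, have rank at most $d$, and sum to at most $\id_S$. The bounds on $t_i$ follow.
\end{proof}

We apply the lemma with
\begin{equation}\label{eq:choice}
A=\rho,\qquad M_i=\frac{\lambda_i}{n}+\frac1m .
\end{equation}
Then $\langle e^{-Z}\rangle\le d/n+1$ for every $U$, and $\E\langle e^Z\rangle\le1$ by Lemma~\ref{lem:haar}(i). Hence $\E\,\Gamma^2\le4d/n=4\eps_0^2$, which is~\eqref{eq:mean}. For later use, the choice $M_i=1/m$ gives
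\begin{equation}\label{eq:chi}
\Gamma^2\le4\sum_xp_x\ln^2(mp_x)\le4m\|\rho_S-\id_S/m\|_2^2 .
\end{equation}

\head{High rates are exponentially rare:}
We use concentration of measure, as was done for the entropy itself in~\cite{hlw}. If $f$ is a real $\ell$-Lipschitz function on the unitary group with the Hilbert--Schmidt metric, then~\cite[Corollary 17]{meckes}
\begin{equation}\label{eq:conc}
\Pr[f\ge\E f+\ell t]\le e^{-Nt^2/12}\qquad(t\ge0).
\end{equation}
We claim that for $t\ge6/\sqrt N$,
\begin{equation}\label{eq:claim}
\Pr\big[\Gamma>C\eps_0+Ct\ln(2+dt^2)\big]\le e^{-Nt^2/48}.
\end{equation}

Suppose first that $m>n$, and keep the choice~\eqref{eq:choice}. Since $\lambda_i/M_i\le n$ and $\sum_i\psi_{i,S}=n\id_S$, every $U$ satisfies $\langle e^Z\rangle\le n^2$, as well as $\langle e^{-Z}\rangle\le2$. Let $\ell=2\ln n$ and $\varphi(y)=\min\{(\ln y)_+,\ell\}$, where $z_+=\max\{z,0\}$. Then
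\[
|Z|=(-Z)_++(Z-\ell)_++\varphi(e^Z).
\]
As $z_+^2\le e^z$, the squares of the first two terms have weighted sums at most $2$ and $1$. Thus $\Gamma\le5+2f(U)$, where
\[
f(U)=\max_\tau\Big(\sum_i\lambda_i\big\|\varphi(\tau/M_i)\ket{\psi_i}\big\|^2\Big)^{1/2}
\]
and $\tau$ runs over all states of $S$. For each fixed $\tau$ the expression is $\ell$-Lipschitz in $U$, and hence so is $f$. From $\varphi(y)^2\le y$ we get $f^2\le\|Q_S\|_\infty$ with $Q=\sum_i(\lambda_i/M_i)\psi_i$. Here $0\le Q\le n\id$ and $\tr Q\le m$, so $\E f\le C$ by Lemma~\ref{lem:haar}(ii). By~\eqref{eq:conc}, $\Gamma\le C+4t\ln n$ except with probability $e^{-Nt^2/12}$. This implies~\eqref{eq:claim}, because $t\ln n\le C$ if $t\le n^{-1/4}$, and $\ln n\le2\ln(nt^2)$ otherwise.

Suppose now that $m\le n$. Put $y_x=\sqrt{mp_x}$ and $\omega(u)=u(1+\ln(1+u))$. For $y,u,v\ge0$ one has
\[
|y\ln y|\le\omega(|y-1|)\le2|y^2-1|,\qquad\omega(u+v)\le4\omega(u)+4\omega(v).
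\]
Let $\mathcal G$ be the set of unitaries with $\sum_x(y_x^2-1)^2\le2mk$. By Lemma~\ref{lem:haar}(i) and Markov's inequality it has probability at least $1/2$. Let $g(U)$ be the distance from $U$ to $\mathcal G$. Applying~\eqref{eq:conc} to $-g$ gives $\E g\le3/\sqrt N$. Applying it to $g$ then gives $\Pr[g\ge t]\le e^{-Nt^2/48}$.

The numbers $\sqrt{p_x}$ are the Schmidt coefficients of $\sum_i\sqrt{\lambda_i}\ket{\psi_i}\ket i$ with respect to $S$. By Mirsky's inequality for singular values~\cite{bhatia}, they form a $1$-Lipschitz function of $U$. So if $g(U)<t$, some element of $\mathcal G$ has a vector $y'$ with $\|y-y'\|_2\le\sqrt m\,t$. Now~\eqref{eq:chi} yields
\[
\Gamma\le\frac4{\sqrt m}\Big(\sum_x\omega\big(|y'_x-1|+|y_x-y'_x|\big)^2\Big)^{1/2}
\le32\sqrt{2k}+16t\big(1+\ln(1+\sqrt m\,t)\big),
\]
which proves~\eqref{eq:claim} in this case too.

For $\eps\ge\eps_0$ we have $N\eps^2\ge N\eps_0^2\ge1$. Hence $\ln^2(2+d\eps^2)\le C\sqrt N\eps$, and
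\begin{equation}\label{eq:lin}
\Lambda(\eps)\ge c\sqrt N\eps\ge c\,\eps/\eps_0 .
\end{equation}
Choose $t=c'\eps/\ln(2+d\eps^2)$ in~\eqref{eq:claim}, with a small constant $c'$. By~\eqref{eq:lin} this choice is admissible when $\eps\ge C\eps_0$, and~\eqref{eq:tail} follows. Integrating the tail with the help of~\eqref{eq:lin} also gives
\begin{equation}\label{eq:fourth}
\E\,\Gamma^4\le C\eps_0^4 .
\end{equation}

\head{Spectra that are pretty lazy:}
We next prove the upper bounds in Theorem~\ref{thm:spec}. Let $m\le n$ and $\eta=\|m\rho_S-\id_S\|_\infty$. Lemma~\ref{lem:haar}(ii) gives
\begin{equation}\label{eq:eta}
(\E\eta^4)^{1/4}\le C\sqrt k\,\|\rho_0\|_2 .
\end{equation}
If $\eta\le1/2$, then $\Gamma=\|[\ln(m\rho_S),\rho_0]\|_1\le4\eta\|\rho_0\|_1$. Otherwise $\Gamma\le2\eta\le4\eta^2$ by~\eqref{eq:chi}. Since $\sqrt k\|\rho_0\|_2\le\|\rho_0\|_1$, the upper bound in~\eqref{eq:order} follows.

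Now let $m,n$ be arbitrary. Taking for $j$ the number of eigenvalues above $1/k$ shows that $\Theta\le j/k+k\sum_{i>j}\lambda_i^2\le\sum_i\lambda_i=1$. If $\Theta=0$, then $\rho=\id/N$ and $\Gamma=0$, so assume $\Theta>0$. We note that
\begin{equation}\label{eq:mu}
\mu_j\le\frac1{N-j}\le\frac1{3k}\qquad\text{for }j\le k .
\end{equation}
Let $j$ attain the minimum in~\eqref{eq:theta}, so that $j\le k\Theta$ and $kw_j^2\le\Theta$. We split $\rho=A+B$ with $A=\sum_{i\le j}(\lambda_i-\mu_j)\psi_i$, and apply Lemma~\ref{lem:ref} to each part.

For $A$ we choose $M_i=\alpha_i/n$. Then $\langle e^{-Z}\rangle\le\tr A$ and $\E\langle e^Z\rangle\le\tr A+j(\mu_j+1/k)$. Hence
\begin{equation}\label{eq:A}
\E\|[L,A]\|_1^2\le8\Theta .
\end{equation}

For $B$, which we may assume to be nonzero, put $T=\tr B=N\mu_j\le1$ and choose all $M_i$ equal to $b=T/m$. With $\beta_x=\bra xB_S\ket x\le p_x$, the lemma gives
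\begin{equation}\label{eq:B}
\|[L,B]\|_1^2\le4T\sum_x\beta_x\ln^2(p_x/b).
\end{equation}
Write $\rho_S=A_S+b\id_S+Y$, where $Y=(B-\mu_j\id)_S$ has $\E\|Y\|_2^2\le w_j^2/n$. The decreasingly ordered eigenvalues $a_x\ge0$ of $A_S$ vanish for $x>nj$. By the Hoffman--Wielandt inequality~\cite{bhatia}, $\sum_x(p_x-b-a_x)^2\le\|Y\|_2^2$.

Let $J=\{x\le nj:p_x>b\}$. For $x\notin J$ we have $|p_x-b|\le|p_x-b-a_x|$. Using $\beta_x\le p_x$ and $y\ln^2y\le(y-1)^2$, we obtain
\[
T\,\E\sum_{x\notin J}\beta_x\ln^2(p_x/b)\le\frac Tb\,\E\|Y\|_2^2\le kw_j^2\le\Theta .
\]
For $x\in J$ we use $\ln^2y\le\ell^2(1+e^{-\ell}y)$, which holds for $y\ge1$ and any $\ell\ge2$. The two resulting sums satisfy
\begin{align*}
\E\sum_{x\in J}\beta_x&\le njb+\sqrt{nj}\;\E\|Y\|_2\le j/k+\sqrt j\,w_j\le2\Theta,\\
\frac Tb\,\E\sum_x\beta_xp_x&=m\,\E\tr(B_S\rho_S)\le k\tr(B\rho)+T=k(\mu_j+w_j^2)+T\le3,
\end{align*}
where the second line uses Lemma~\ref{lem:haar}(i). So the mean of~\eqref{eq:B} is at most $4\Theta+4\ell^2(2\Theta+3e^{-\ell})$. Taking $\ell=2+\ln(1/\Theta)$ and combining with~\eqref{eq:A} proves the upper bound in~\eqref{eq:crit}.

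\head{Spectra that are not:}
A lower bound on $\Gamma$ can be obtained from the polynomial expression $[\rho_S,\rho]$, at the price of a factor $\|\rho_S\|_\infty$. A few large eigenvalues of $\rho$ would make this price too high. The following lemma allows us to remove them.

\begin{lemma}\label{lem:low}
For every integer $0\le j\le k/2$,
\begin{equation}\label{eq:low}
\rms\ge c\,\frac{(kw_j^2)^2}{(1+k\lambda_{j+1})^3}.
\end{equation}
If $m\le n$, then also $\rms\ge c\sqrt k\,\|\rho_0\|_1\|\rho_0\|_2$.
\end{lemma}

\begin{proof}
Put $w=w_j$, $a=\lambda_{j+1}$ and $\rho'=\sum_{i>j}\lambda_i\psi_i$. We may assume $w>0$. Let $\Pi$ project onto the kernel $\hil'\subseteq\hil_S$ of $\sum_{i\le j}\psi_{i,S}$, and let $\Pi^\perp=\id_S-\Pi$. The dimension $m'$ of $\hil'$ satisfies $m'\ge m-nj\ge\max\{2,m/2\}$. Let $N'=m'n$. Regard $\sigma=\Pi\rho\Pi=\Pi\rho'\Pi$ as an operator on $\hil'\otimes\hil_E$, and let $\sigma_0$ be its traceless part there.

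Given $\ket{\psi_1},\dots,\ket{\psi_j}$, the other eigenvectors form a Haar-random basis of their orthogonal complement, which contains $\hil'\otimes\hil_E$. The conditional law of $\sigma$ is therefore unitarily invariant. After conditioning also on its spectrum, we may apply Lemma~\ref{lem:haar} to $\sigma_0$, with $m'$ in place of $m$.

The traceless part of $\rho'$ on this complement has Hilbert--Schmidt norm $w$. It lies in an irreducible representation of dimension $(N-j)^2-1$, and $\sigma_0$ is its orthogonal projection onto a subspace of dimension $N'^2-1\ge N^2/5$. By Schur's lemma, and since $0\le\sigma\le a\id$,
\begin{equation}\label{eq:sig}
\E\|\sigma_0\|_2^2\ge w^2/5,\qquad\|\sigma_0\|_2\le w,\qquad\|\sigma_0\|_\infty\le\min\{a,w\}.
\end{equation}

\emph{A test operator.} Let $s_i$ be the eigenvalues of $\sigma$ and $s$ their median. Put $Y=(\sigma_0)_S$, $h_i=\operatorname{sgn}(s_i-s)$ and $K=[Y,\operatorname{sgn}(\sigma-s)]$, an operator on $\hil'\otimes\hil_E$. In an eigenbasis of $\sigma$,
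\[
\tr\big(K^\dagger[\sigma_S,\sigma]\big)=\sum_{i,l}|Y_{il}|^2(h_i-h_l)(s_i-s_l).
\]
All terms are nonnegative. For each $i$, at least $N'/2$ indices $l$ satisfy $(h_i-h_l)(s_i-s_l)\ge|s_i-s|$. Also $\sum_i|s_i-s|\ge\|\sigma_0\|_1/2$. Lemma~\ref{lem:haar}(iii) now gives
\begin{equation}\label{eq:test}
\E\tr\big(K^\dagger[\sigma_S,\sigma]\big)\ge\frac{\E\big(\|\sigma_0\|_2^2\|\sigma_0\|_1\big)}{28N}.
\end{equation}

\emph{Removing the cross terms.} With $R=\Pi\rho\Pi^\perp$ we have
\[
\Pi[\rho_S,\rho]\Pi=[\sigma_S,\sigma]+R_SR^\dagger-R\,(R^\dagger)_S .
\]
For a fixed unitary $V$ on $\hil_E$, consider the map $U\mapsto(\Pi\otimes\id_E+\Pi^\perp\otimes V)U$. It acts on the first $j$ columns as $\id_S\otimes V$, which preserves both their law and $\Pi$. Given these columns, it acts on the others by a fixed unitary. It therefore preserves the Haar measure. It leaves $\sigma$ and $K$ unchanged, and replaces $R$ by $R(\id_S\otimes V^\dagger)$.

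For any operator $X$, the Haar average of $(\id_S\otimes V^\dagger)\big((\id_S\otimes V)X\big)_S$ over $V$ equals $X/n$, as one checks on product operators. So $R(R^\dagger)_S$ and its adjoint $R_SR^\dagger$ both average to $RR^\dagger/n$, and they cancel. Thus
\begin{equation}\label{eq:cancel}
\E\tr\big(K^\dagger[\sigma_S,\sigma]\big)=\E\tr\big(K^\dagger\,\Pi[\rho_S,\rho]\Pi\big).
\end{equation}

\emph{Returning to the logarithm.} Duhamel's formula on the support of $\rho_S$ reads
\[
[\rho_S,\rho]=\int_0^1\rho_S^\theta\,[L,\rho]\,\rho_S^{1-\theta}\,d\theta .
\]
Jensen's inequality gives $\|\rho_S^\theta\Pi\|_\infty\le\|\rho_S\Pi\|_\infty^\theta$, and $\rho_S\Pi=\rho'_S\Pi$ by the choice of $\Pi$. Hence $\|\Pi[\rho_S,\rho]\Pi\|_1\le\|\rho'_S\|_\infty\Gamma$, and~\eqref{eq:cancel} is at most $2\E(\|Y\|_\infty\|\rho'_S\|_\infty\Gamma)$. By H\"older's inequality, Lemma~\ref{lem:haar}(ii) and~\eqref{eq:test},
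\begin{equation}\label{eq:master}
\E\big(\|\sigma_0\|_2^2\|\sigma_0\|_1\big)\le CN\,\rms\,\Big(\frac w{\sqrt N}+\frac{\min\{a,w\}}n\Big)\Big(\frac1m+\frac an\Big).
\end{equation}

If $m\le n$, then $j=0$ and $\sigma_0=\rho_0$. The two brackets are at most $2w/\sqrt N$ and $2/m$, which gives the second assertion. In general, $\|\sigma_0\|_1\ge\|\sigma_0\|_2^2/a$, so the left side of~\eqref{eq:master} is at least $w^4/(25a)$ by~\eqref{eq:sig}. Since $w^2\le\sum_{i>j}\lambda_i^2\le a$, we have $w/\sqrt N\le1/m+a/n$. The right side is thus at most $C\rms(1+ka)^2/k$, and~\eqref{eq:low} follows.
\end{proof}

This completes the proof of~\eqref{eq:order}. For the lower bound in~\eqref{eq:crit} we must choose $j$. Let $j_0=\lfloor k\Theta/2\rfloor$, so that $kw_{j_0}^2\ge\Theta/2$ by~\eqref{eq:theta}. If $k\lambda_{j_0+1}\le1$, then~\eqref{eq:low} with $j=j_0$ gives $\rms\ge c\Theta^2$.

Otherwise, let $r$ maximize $r^2\lambda_r$ over $1\le r\le j_0+1$, and take $j=\lceil r/2\rceil-1$. Then $k\lambda_r>1$, and maximality gives $\lambda_{j+1}\le4\lambda_r$. By~\eqref{eq:mu} we have $\mu_j\le\lambda_r/2$, so the indices $j<i\le r$ alone give $w_j^2\ge r\lambda_r^2/8$. From~\eqref{eq:low} we conclude that
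\[
\rms\ge c\,\frac{r^2\lambda_r}k\ge c\,\frac{(j_0+1)^2}{k^2}\ge c\,\Theta^2 .
\]

By~\eqref{eq:fourth}, $\Gamma\to0$ in probability is equivalent to $\rms\to0$. Theorem~\ref{thm:spec} is now proved.

For the flat spectrum of rank $\lceil k\rceil$ we get $\rms\ge c\eps_0$, from~\eqref{eq:order} if $m\le n$ and from~\eqref{eq:crit} and~\eqref{eq:flat} if $m>n$. The Paley--Zygmund inequality and~\eqref{eq:fourth} then give $\Pr[\Gamma\ge c\eps_0]\ge c$. The other two optimality claims in Theorem~\ref{thm:all} need only pure states, and are proved in the appendix.

\head{Interaction strengths.}
One may prefer to fix $H_{\rm int}$ by requiring both of its partial traces to vanish, as discussed in~\cite{hw}. Our upper bounds are unaffected by this restriction. Subtracting the local parts from a Hamiltonian leaves the rate unchanged and increases the norm by a factor of at most $4$. The lower bounds therefore also hold under this convention, up to that factor.

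\section*{Discussion}

Under a unitarily invariant measure, entropy rates of order $\ln d$ are exceptional for large $d$, whichever of the two parts is bigger. A large environment is needed only to make the typical rate vanish for all spectra at once, and the exact condition for this is $d_E/d_S\to\infty$. For a given spectrum the exact condition is $\Theta\to0$. It can hold even when the environment is a single qubit and $\rho_S$ is far from fully mixed.

Our bounds concern the instantaneous rate under the worst coupling, whereas~\cite{linden,br} bound time averages under a given Hamiltonian. A fixed Hamiltonian preserves every unitarily invariant measure. So~\eqref{eq:tail} also bounds the expected fraction of any time interval during which the rate exceeds $\eps\|H_{\rm int}\|_\infty$.

The two sides of~\eqref{eq:crit} do not match. For $d_S>d_E$ we have thus decided when the typical rate vanishes, but its exact order for a general spectrum remains open.

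\begin{thebibliography}{99}
\bibitem{lazy} C.~A. Rodr\'iguez-Rosario, G. Kimura, H. Imai, and A. Aspuru-Guzik, Phys. Rev. Lett. \textbf{106}, 050403 (2011).
\bibitem{bravyi} S. Bravyi, Phys. Rev. A \textbf{76}, 052319 (2007).
\bibitem{vmv} K. Van Acoleyen, M. Mari\"en, and F. Verstraete, Phys. Rev. Lett. \textbf{111}, 170501 (2013).
\bibitem{stott} A. Stottmeister, arXiv:2609.39814 (2026).
\bibitem{ferraro} A. Ferraro, L. Aolita, D. Cavalcanti, F.~M. Cucchietti, and A. Ac\'in, Phys. Rev. A \textbf{81}, 052318 (2010).
\bibitem{hw} A. Hutter and S. Wehner, Phys. Rev. Lett. \textbf{108}, 070501 (2012), arXiv:1109.0602.
\bibitem{deboer} J. de Boer, J. J\"arvel\"a, and E. Keski-Vakkuri, arXiv:1807.07357 (2018).
\bibitem{okuyama} K. Okuyama, arXiv:2103.08909 (2021).
\bibitem{wei} L. Wei, arXiv:2205.06343 (2022).
\bibitem{gp} L.~P. Garc\'ia-Pintos, S. Nicholson, J.~R. Green, A. del Campo, and A.~V. Gorshkov, arXiv:2108.04261 (2021).
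\bibitem{lubkin} E. Lubkin, J. Math. Phys. \textbf{19}, 1028 (1978).
\bibitem{ns} M. Nussbaum and A. Szko\l a, Ann. Statist. \textbf{37}, 1040 (2009).
\bibitem{hlw} P. Hayden, D.~W. Leung, and A. Winter, Commun. Math. Phys. \textbf{265}, 95 (2006).
\bibitem{meckes} E. Meckes and M. Meckes, Electron. Commun. Probab. \textbf{18}, no.~78 (2013), arXiv:1210.2681.
\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis} (Springer, 1997).
\bibitem{linden} N. Linden, S. Popescu, A.~J. Short, and A. Winter, New J. Phys. \textbf{12}, 055021 (2010).
\bibitem{br} F. Bakhshinezhad and A.~T. Rezakhani, arXiv:1808.08305 (2018).
\bibitem{tropp} J.~A. Tropp, Probab. Theory Relat. Fields \textbf{153}, 759 (2012).
\end{thebibliography}

\section*{Appendix}

\head{Proof of Lemma~\ref{lem:haar}.}
Write $X=UX_0U^\dagger$ with $X_0=\operatorname{diag}(x_1,\dots,x_N)$, and put $w=\|X\|_2$ and $a=\|X\|_\infty$.

(i) The unitary group acts irreducibly on the traceless operators. On this space $X\mapsto X_S\otimes\id_E/n$ is an orthogonal projection of rank $m^2-1$. If $\tr X=0$ and $X'$ is any fixed operator rotated by the same $U$, Schur's lemma gives
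\begin{equation}\label{eq:kappa}
\E\tr(X'_SX_S)=\kappa\tr(X'X),\qquad\kappa=\frac{n(m^2-1)}{N^2-1}\le\frac1n .
\end{equation}
The case $X'=X$ is the second claim. The case $X'=\psi_i$, $X=\rho_0$ gives $\E\tr(\psi_{i,S}\rho_S)=1/m+\kappa(\lambda_i-1/N)$, which implies the first.

(ii) We use a standard Gaussian comparison (cf.~\cite{tropp}) and a net. Let $\tr X=0$ and fix a unit vector $\ket v\in\hil_S$. Then $\bra vX_S\ket v=\tr(X_0P)$, where $P$ is a uniformly random projector of rank $n$. Realize $P$ as the projector onto the range of an $N\times n$ matrix $G$ of independent standard complex Gaussians. Invariance gives $\E[GG^\dagger\,|\,P]=NP$. By Jensen's inequality, for $|\theta|a\le1/2$,
\[
\E e^{\theta N\tr(X_0P)}\le\E e^{\theta\tr(X_0GG^\dagger)}=\prod_i(1-\theta x_i)^{-n}\le e^{n\theta^2w^2}.
\]
Chernoff's bound yields $\Pr[N|\bra vX_S\ket v|>2w\sqrt{nt}+2at]\le2e^{-t}$. The unit sphere of $\hil_S$ has a $1/4$-net with at most $9^{2m}\le e^{5m}$ points, and $\|X_S\|_\infty$ is at most twice the largest value of $|\bra vX_S\ket v|$ on the net. Taking $t=m(s+5)$ with $s\ge0$ gives
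\[
\Pr\Big[\|X_S\|_\infty>4w\sqrt{(s+5)/N}+4a(s+5)/n\Big]\le2e^{-ms}.
\]
Integration proves the first bound. For $X\ge0$, apply it to the traceless part of $X$ and use $w/\sqrt N\le\sqrt{a\tr X/N}\le\tr X/m+a/n$.

(iii) Take two copies of $\hil_S\otimes\hil_E$. Let $F$ swap the two copies of $S$, and let $P_\pm$ project onto the symmetric and antisymmetric subspaces for the swap of the full copies. Since $F$ commutes with $P_\pm$,
\[
\bra{\psi_i}X_S\ket{\psi_l}=\sum_\pm\tr\big(FP_\pm\,U^{\otimes2}B_\pm U^{\dagger\otimes2}\big),\qquad B_\pm=P_\pm\big(\ket l\bra i\otimes X_0\big)P_\pm .
\]
The symmetric subspace has dimension $D_+=N(N+1)/2$. The operators on it whose partial trace over the second copy vanishes form the irreducible representation $\mathcal V$ of highest weight $(2,0,\dots,0,-2)$. This representation occurs nowhere else among the operators on the symmetric or on the antisymmetric subspace. Let $F'$ and $B'$ be the components of $FP_+$ and $B_+$ in $\mathcal V$. The Schur orthogonality relations and $\dim\mathcal V\le D_+^2$ give
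\begin{equation}\label{eq:schur}
\E|\bra{\psi_i}X_S\ket{\psi_l}|^2\ge\|F'\|_2^2\,\|B'\|_2^2/D_+^2 .
\end{equation}
The partial trace of $FP_+$ is $\frac{m+n}2\id$. Hence $F'=FP_+-\frac{m+n}{N+1}P_+$, and
\[
\|F'\|_2^2=D_+\Big(1-\frac{(m+n)^2}{(N+1)^2}\Big)\ge\frac9{25}D_+ .
\]
The operator $B_+$ has squared norm $(w^2+x_i^2+x_l^2)/4$ and partial trace $\frac{x_i+x_l}4\ket l\bra i$. The operator $B_1=P_+(\ket l\bra i\otimes\id)P_+$ is orthogonal to $\mathcal V$, and has squared norm $(N+2)/4$ and partial trace $\frac{N+2}4\ket l\bra i$. So $B'=B_+-\frac{x_i+x_l}{N+2}B_1$, and
\[
\|B'\|_2^2=\frac14\Big(w^2+x_i^2+x_l^2-\frac{(x_i+x_l)^2}{N+2}\Big)\ge\frac{w^2}4 .
\]
As $D_+\le5N^2/8$, the right side of~\eqref{eq:schur} is at least $w^2/(7N^2)$.\qed

\head{The constant in the mean square bound.}
Let $\rho$ be Haar-random and pure, with $m\le n$ and $\eta=\|m\rho_S-\id_S\|_\infty$. Then
\[
\Gamma^2=4m\|\rho_S-\id_S/m\|_2^2+O(\eta^3).
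\]
For $\eta\le1/2$ this is the Taylor expansion of~\eqref{eq:var}, and for $\eta>1/2$ it follows from~\eqref{eq:chi}. By~\eqref{eq:kappa} and~\eqref{eq:eta}, $\E\,\Gamma^2=4(m^2-1)/(N+1)+O(k^{3/2})$. Thus $\E\,\Gamma^2/\eps_0^2\to4$ as $m\to\infty$ and $k\to0$. An exact formula for this average is given in~\cite{wei}.

\head{The exponent in the tail bound.}
Let $\rho$ be Haar-random and pure. Both~\eqref{eq:var} and $\Lambda$ are symmetric in $S$ and $E$, so it suffices to treat $m\le n$ and $C\sqrt k\le\eps\le(\ln m)/14$. We show that a high rate is likely once one diagonal entry of $\rho_S$ is large, as in Bravyi's extremal states~\cite{bravyi}.

View the state vector as an $m\times n$ matrix. The squared norm $q$ of its first row has the distribution $\mathrm{Beta}(n,N-n)$. Given $q$, this row and the remaining block are independent and uniformly distributed on spheres. Hence
\[
\rho_S=\begin{pmatrix}q&v^\dagger\\ v&(1-q)\xi\end{pmatrix},\qquad
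\E[\|v\|^2\,|\,q]=\frac{q(1-q)}n,\qquad\E[\tr\xi^2\,|\,q]\le\frac1{m-1}+\frac1n ,
\]
where the last bound is Lemma~\ref{lem:haar}(i), or is trivial if $m=2$.

Let $\tau=\operatorname{diag}\big(q,\frac{1-q}{m-1},\dots,\frac{1-q}{m-1}\big)$, with entropy $\ent(\tau)$. The difference $\ent(\tau)-\ent(S)=\tr\rho_S(\ln\rho_S-\ln\tau)$ is a relative entropy, and so is nonnegative. By $\ln y\le y-1$ it is at most $\tr(\rho_S^2\tau^{-1})-1$. The conditional mean of this expression is at most $(1-q)/n+(m-1)/n\le k$. With conditional probability at least $1/2$, we therefore have $\ent(S)\ge\ent(\tau)-2k$.

Put $u=\ln\frac{q(m-1)}{1-q}$, so that $\ln q+\ent(\tau)=(1-q)u$. Keep only the term of the largest eigenvalue $p_1\ge q$ in the variance~\eqref{eq:var}. On the event just described,
\[
\Gamma\ge2\sqrt{p_1}\,|\ln p_1+\ent(S)|\ge2\sqrt q\,\big((1-q)u-2k\big).
\]
If $28k\le u\le1+\ln m$, then $1-q\ge1/7$ and $q\ge e^u/(4m)$. In this range
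\begin{equation}\label{eq:u}
\Gamma\ge\frac{ue^{u/2}}{14\sqrt m}.
\end{equation}

Define $u_0$ by $u_0e^{u_0/2}=14\sqrt m\,\eps$, and let $u_1=u_0+n^{-1/2}$. The upper limit on $\eps$ gives $u_0\le\ln m$. The lower limit gives $\sqrt m\,\eps\ge C\max\{k,n^{-1/2}\}$, so $u_0\ge\max\{28k,n^{-1/2}\}$ if $C$ is large enough. By~\eqref{eq:u}, $\Pr[\Gamma\ge\eps]\ge\frac12\Pr[u_0\le u\le u_1]$.

The density of $u$ is
\[
\phi(u)=\phi(0)\,e^{nu}\Big(1+\frac{e^u-1}m\Big)^{-N}\ge\phi(0)\,e^{-n(e^u-1-u)},
\]
where $\phi(0)=n(1-\frac1m)\binom Nn m^{-n}(1-\frac1m)^{N-n}\ge c\sqrt n$ by Stirling's formula. Since $u_1\le\min\{2u_0,u_0+1\}$,
\[
n(e^{u_1}-1-u_1)\le Cn\,\frac{u_0^2e^{u_0}}{(1+u_0)^2}\le C\,\frac{N\eps^2}{\ln^2(2+m\eps^2)}=C\Lambda(\eps).
\]
Hence $\Pr[\Gamma\ge\eps]\ge c\,e^{-C\Lambda(\eps)}$. By~\eqref{eq:lin} the prefactor can be absorbed into the exponent. This completes the proof of Theorem~\ref{thm:all}.\qed

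\end{document}
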